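# Almost arbitrary size dependence of linear stability in large networks of pulse-coupled neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the stability of an infinite network of identical pulse-coupled neurons implies for large finite networks. The velocity field is positive, smooth and periodic, the coupling $g\ne0$ is fixed, and the pulses are continuous solutions of a linear equation ($\alpha$-pulses, for instance). Any such field with a stable mean-field spectrum can be perturbed, arbitrarily little, so that this spectrum stays stable while, for all large $N$, the splay state of $N$ neurons is stable if and only if $N$ is prime. The primes can be replaced by any set of density zero or one, by almost every set, and by an arbitrary set once $O(\sqrt N\log N)$ integers below $N$ are added to it. If the phase response curve is analytic in a strip of half-width $\sigma$, the relaxation time is at least $e^{(\pi\sigma-o(1))N}$. For $0<|g|<1$ this exponent is attained, and analytic fields can realize each of the above patterns on a set of sizes of upper density one. The proofs rest on a formula for the short-wavelength Floquet exponents that holds at finite coupling, uniformly in $N$.

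## I. Introduction

Large populations of oscillators are usually studied through their infinite-size limit, in the expectation that a state which is stable there is also stable in a sufficiently large population. Identical, globally pulse-coupled neurons are a natural setting in which to test this expectation. Their simplest asynchronous regime is the splay state, where the neurons fire in turn at equal intervals.

Two methods are available. The mean-field method linearizes the equation for the density of the phases [2]. The microscopic method linearizes the map connecting consecutive spikes [3–5]. They agree on long-wavelength (LW) perturbations. The short-wavelength (SW) exponents, whose wavenumber is comparable to $N$, vanish as $N\to\infty$ when the pulse width is fixed. Their signs nevertheless decide whether a finite network is stable.

For $\alpha$-pulses and a velocity field that jumps at the reset, the SW exponents scale as $N^{-2}$, and their sign is fixed by the jump, as in the mean-field spectrum [4,5]. SW instabilities have been found for pulses of width $O(1/N)$ [3] and, numerically, for fields with a second jump [4]. Much less is known for smooth periodic fields, apart from the sinusoidal ones, whose SW directions are exactly neutral [6].

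Olmi, Politi and Torcini [1] related the decay of the mean-field spectrum to the smoothness of the field and of the pulse. They also gave numerical evidence that the agreement between the two methods extends to general fields. For analytic fields they observed an exponential decay with the wavenumber, but the SW component lay below their numerical accuracy.

Here we determine how far this picture extends. We consider positive, smooth, periodic fields and the continuous pulses of Ref. [1]. The expected smallness of the SW exponents is confirmed: for analytic fields we prove an exponential lower bound on the relaxation time, with an optimal exponent (Theorem 2).

Mean-field stability, however, says almost nothing about their signs. Near every mean-field stable field there is another one for which the set of stable sizes is, for large $N$, any prescribed *admissible* set (Theorem 1). The empty set is admissible, so every large network may be unstable. Every set becomes admissible after the addition of $O(\sqrt N\log N)$ integers below $N$.

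The main tool expresses the finite-$N$ exponents as sums of mean-field contributions over residue classes modulo $N$. Such sums are classical for the averaged equations obtained at fixed $N$ and vanishing coupling [7,8]. What we need is a version at fixed coupling, whose error remains useful when the exponents are smaller than every power of $1/N$. We borrow the linearization in terms of spike times from Refs. [9,10]. The elimination of nonresonant terms is a Lyapunov–Schmidt reduction, and exponential smallness is familiar from analytic averaging [11]. The random construction of additive bases goes back to Erdős [12]. A dependence on the arithmetic of $N$ has been reported in a different problem, the basin of synchrony [13].

Section II introduces the model. Section III treats the infinite network and Sec. IV the finite one. The two theorems are stated and proved in Sec. V, and Sec. VI lists what remains open. Appendix A contains the main estimate and Appendix B the combinatorial arguments.

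## II. The model

The membrane potentials obey

$$
\dot X^j=F(X^j)+gE(t),\qquad E(t)=\frac1N\sum_{t_n<t}h(t-t_n),\qquad j=1,\dots,N. \tag{1}
$$

A neuron that reaches $X=1$ is reset to $0$ and emits a spike. The $t_n$ are the spike times of the whole network. The pulse has Laplace transform

$$
\hat h(\lambda)=\prod_{l=1}^L\frac{\alpha_l}{\lambda+\alpha_l},\qquad \alpha_l>0,\quad L\ge2 ,
$$

so that $h(0)=0$. The $\alpha$-pulse corresponds to $L=2$ and $\alpha_1=\alpha_2$.

Throughout, $g\neq0$, and a *field* is a positive $C^\infty$ function $F$ of period 1. We assume that the infinite network has an asynchronous state, and take its period as the unit of time. Thus all our fields satisfy $F+g>0$ and $\int_0^1dX/(F+g)=1$.

### A. Phase response curve

The phase $y=\int_0^X dx/(F+g)$ evolves according to

$$
\dot y=1+Z(y)\,[E(t)-1],\qquad Z=\frac g{F+g}. \tag{2}
$$

The phase response curve (PRC) $Z$ takes values in a compact interval $I$, contained in $(0,1)$ or in $(-\infty,0)$. Conversely, any smooth periodic $Z$ with values in such an interval determines the model through

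$$
g^{-1}=\int_0^1\frac{dy}{Z},\qquad X=g\int_0^y\frac{dy'}{Z},\qquad F=g\,(Z^{-1}-1).
$$

This correspondence is continuous in $C^\infty$ and preserves analyticity. We can therefore design $Z$ in place of $F$. We write

$$
\gamma_n=2\pi n,\qquad Z(y)=\sum_n Z_ne^{-i\gamma_ny},\qquad H(\lambda)=\lambda\hat h(\lambda),\qquad r_n=H(i\gamma_n)Z_n .
$$

Note that $r_0=0$ and $|H(i\gamma_n)|\asymp|n|^{1-L}$ for $n\ne0$.

### B. Event-driven map

Just after a spike, the state consists of $N-1$ ordered potentials and of $E,\dots,E^{(L-1)}$. The event-driven map advances this state to the next spike and shifts the labels by one. A splay state is a fixed point of the map.

We call it *stable* if all its multipliers lie inside the unit circle, and *unstable* if at least one lies outside. We write a multiplier as $\mu=e^{\lambda/N}$, so that the Floquet exponent $\lambda$, defined modulo $2\pi iN$, refers to one firing period.

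## III. Theory ($N=\infty$)

The mean-field eigenvalues are the zeros of

$$
\chi_\infty(\lambda)=e^\lambda-1-H(\lambda)\int_0^1Z(y)e^{\lambda y}dy ; \tag{3}
$$

see Ref. [2] and Eq. (18) of Ref. [1]. There is always a trivial zero at the origin. We call $Z$, or $F$, *mean-field stable* if this zero is simple and all the others have negative real part.

Fix $0<\beta\le\min(1,\alpha_1/2,\dots,\alpha_L/2)$. In the half-plane $\operatorname{Re}\lambda\ge-\beta$, the factor $H$ is $O((1+|\lambda|)^{1-L})$, and the integral is $O(\max(1,|e^\lambda|))$. Any zero of large modulus in this half-plane therefore has the form $\lambda=i\gamma_n+x$ with $|x|<\beta/2$. By symmetry we take $n>0$. The equation becomes

$$
e^x-1=J(x),\qquad J(x)=H(i\gamma_n+x)\int_0^1Z(y)e^{(i\gamma_n+x)y}dy ,
$$

where $J=O(1/n)$ on the disc. For large $n$, Rouché's theorem gives exactly one root, which is $O(1/n)$. Cauchy's estimate for $J'$ then gives

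$$
x=J(0)\,[1+O(1/n)],\qquad J(0)=r_n. \tag{4}
$$

The constants depend only on the pulse and on $\|Z\|_\infty$.

Equation (4) suggests prescribing the $r_n$. Let $a=(a_n)_{n\ge1}$ be a nonnegative, rapidly decreasing sequence, and put $a_{-n}=a_n$ and $a_0=0$. Given a reference curve $Z^0$, define

$$
Z[a]=Z^0+\zeta+c,\qquad \zeta(y)=-\sum_{n\ne0}\frac{a_n}{H(i\gamma_n)}e^{-i\gamma_ny}. \tag{5}
$$

The constant $c$ is chosen to leave $g^{-1}=\int dy/Z$ unchanged. For small $\zeta$, monotonicity shows that $c$ is unique, depends continuously on $\zeta$, and satisfies $|c|\le\|\zeta\|_\infty$. The curve $Z[a]$ is real, and it has $r_n=r_n^0-a_n$.

**Lemma 1.** *Assume that $a_n>0$ for all $n\geq1$.*

*(i) If $Z^0\equiv g$ with $0<|g|<1$, then $Z[a]$ is mean-field stable whenever $\|\zeta\|_\infty$ is below a threshold depending only on $g$ and the pulse.*

*(ii) If $Z^0$ is mean-field stable and $r_n^0=o(a_n)$, then $Z[\delta a]$ is mean-field stable for all small $\delta>0$.*

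*Proof.* (i) Put $\epsilon=\|Z-g\|_\infty$ and write

$$
\chi_\infty=(e^\lambda-1)(1-g\hat h(\lambda))-H(\lambda)\int_0^1(Z-g)e^{\lambda y}dy .
$$

Decrease $\beta$ so that $|g|\hat h(-\beta)<1$. Then $1-g\hat h$ has real part bounded below by a positive constant on $\operatorname{Re}\lambda\ge-\beta$. For small $\epsilon$, the preceding argument gives exactly one zero $i\gamma_n+x$ for every $n\in\mathbb Z$, with $x=O(\epsilon)$, and no others in this half-plane. The zero with $n=0$ is the trivial one. For $n\ne0$,

$$
x\,[1-g\hat h(i\gamma_n)+O(\epsilon)]=-a_n .
$$

The bracket has positive real part, so $\operatorname{Re}x<0$.

(ii) Let $J^\delta$ and $x^\delta$ refer to $Z[\delta a]$. The difference $J^\delta-J^0$ is $O(\delta/n)$ on the disc and equals $-\delta a_n$ at its centre. Subtracting the two equations gives

$$
(x^\delta-x^0)[1+O(1/n)]=(J^\delta-J^0)(x^0)=-\delta a_n+O(\delta|r_n^0|/n).
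$$

Hence $\operatorname{Re}x^\delta<\operatorname{Re}x^0<0$ beyond an index independent of $\delta$. The other zeros in the half-plane lie in a fixed bounded set, where Hurwitz's theorem applies as $\delta\to0$. ∎

In particular, mean-field stable fields exist for all our pulses and every $0<|g|<1$.

## IV. Theory (finite $N$)

We measure smoothness by an *envelope* of $Z$ with constant $\Gamma$. This is an even positive sequence $w_n\ge|Z_n|$ such that

$$
w_0\le\Gamma,\qquad \sum_jw_jw_{n-j}\le\Gamma w_n,\qquad (1+n)^{10}w_n\le\Gamma(1+n')^{10}w_{n'}\quad(n\ge n'\ge0). \tag{6}
$$

Every smooth curve has an envelope proportional to $(1+|n|)^{-10}$. In this section and in Appendix A, constants depend only on the pulse, $I$ and $\Gamma$, unless stated otherwise. Conditions (6) bound $\|Z\|_{C^2}$ and imply

$$
\sum_m w_{k+mN}\le Cw_k\quad(1\le k\le N/2),\qquad w_{mN}\le C|m|^{-10}w_N\quad(m\ne0). \tag{7}
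$$

### A. The splay state

Consider a splay state of period $T$, and set $s=t/T$. A neuron reset at $s=0$ satisfies

$$
y'=T+\varepsilon(s)Z(y),\qquad y(0)=0,\quad y(1)=1, \tag{8}
$$

where

$$
\varepsilon(s)=T(E-1)=1-T+\sum_{m\ne0}\hat h(i\gamma_{mN}/T)\,e^{i\gamma_{mN}s}. \tag{9}
$$

Integrating Eq. (1) over a period gives $\int_0^TF\,dt=1-g$. This confines $T$ to a fixed compact interval of $(0,\infty)$ containing 1. On this interval, the sum in Eq. (9) and its $T$-derivative are $O(N^{-L})$.

Since $1-Z$ is bounded below by a positive constant, so is $\partial_Ty(1)$ for the solution with $y(0)=0$, when $N$ is large. At $T=1$ we have $y(1)=1+O(N^{-L})$. Hence Eq. (8) has exactly one solution, and

$$
T-1=O(N^{-L}),\qquad \varepsilon=O(N^{-L}).
$$

Moreover $y'>0$, so the threshold is first reached at $s=1$. The splay state thus exists and is unique for large $N$.

Now take an eigenvector with $\operatorname{Re}\lambda\ge-\beta$. It generates a solution of the linearized equations for all times, in which the interspike intervals are perturbed in proportion to $\mu^n$. Backward in time, this solution grows more slowly than the free solutions of the linear equation for $E$. The perturbation of $E$ is therefore the one produced by the shifted spikes, and the spike times determine the whole solution. Up to normalization and time translation, the $n$th spike is shifted by $\xi_n=\mu^n$, or by $\xi_n=n$ if $\mu=1$. Conversely, any such shift that respects the threshold condition gives an eigenvector.

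For $\xi_n=e^{\lambda n/N}$, summing the shifted pulses gives $\delta\varepsilon=-e^{\lambda s}\eta_\lambda(s)$. Here, in $L^2(0,1)$,

$$
\eta_\lambda(s)=\sum_mH_T(\lambda+i\gamma_{mN})e^{i\gamma_{mN}s},\qquad H_T(\lambda)=\lambda\hat h(\lambda/T).
$$

Define

$$
v=y'(0)=y'(1),\qquad p=\varepsilon Z'(y),\qquad \nu=\int_0^1p\,ds,\qquad Z^*(s)=Z(y(s))\,e^{-\int_0^s(p-\nu)} .
$$

The number $\nu$ is the evaporation exponent of the splay state, and $Z^*$ is an effective PRC of period 1. We solve $\delta y'=p\,\delta y+Z(y)\,\delta\varepsilon$ with $\delta y(0)=-v\xi_0$, and impose the threshold condition $\delta y(1)=-v\xi_N$. This gives

$$
\chi_N(\lambda):=v\,(e^{\lambda-\nu}-1)-\int_0^1Z^*(s)\,e^{(\lambda-\nu)s}\,\eta_\lambda(s)\,ds=0. \tag{10}
$$

Time translation gives $\chi_N(0)=0$. The shift $\xi_n=n$ satisfies the threshold condition only if this zero is multiple. All other zeros in the half-plane, taken modulo $2\pi iN$, are the Floquet exponents there.

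### B. The Floquet spectrum

**Proposition 2.** *There are $N_0$, $k_0$ and $C$ such that, for $N\ge N_0$, the exponents with $\operatorname{Re}\lambda\ge-\beta$ consist of exponents of modulus at most $C$, and of numbers $\lambda_k$, $k_0\le k\le N/2$, together with their conjugates. The latter satisfy*

$$
\boxed{\ \lambda_k=i\gamma_k+\sum_{m\in\mathbb Z}\bigl(r_{k+mN}-r_{mN}\bigr)+O\bigl(k^{1/2-L}w_k\bigr).\ } \tag{11}
$$

*Proof.* The quantities $v-1$, $\nu$ and $\|Z^*-Z\|_\infty$ are $O(N^{-L})$. For $\operatorname{Re}\lambda\ge-\beta$ and $|\operatorname{Im}\lambda|\le\pi(N+1)$, Parseval's identity gives

$$
\|\eta_\lambda-H_T(\lambda)\|_2\le CN^{1-L}. \tag{12}
$$

We can therefore repeat the argument leading to Eq. (4). Every zero of sufficiently large modulus lies within $\beta/2$ of a point $\nu+i\gamma_k$, with $|k|\le N/2$. For $k\geq k_0$ each of these discs contains exactly one zero, and

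$$
\lambda_k=\nu+i\gamma_k+J_k\,[1+O(1/k)],\qquad J_k=\int_0^1Z^*(s)\,e^{i\gamma_ks}\,\eta_{\nu+i\gamma_k}(s)\,ds . \tag{13}
$$

In Appendix A we prove that

$$
\nu=-\sum_mr_{mN}+O(N^{1/2-L}w_N), \tag{14}
$$

$$
Z^*(s)=Z(s)+\sum_{n,m}W_{n,m}\,e^{-i\gamma_{n-mN}s}+O(N^{-2}w_N),\qquad \sum_m|W_{n,m}|\le CN^{-1/2}w_n, \tag{15}
$$

with a remainder that is uniform in $s$.

Insert Eq. (15) into $J_k$. The factor $e^{i\gamma_ks}\eta_{\nu+i\gamma_k}$ contains only frequencies congruent to $k$ modulo $N$. Its coefficients and its $L^2$ norm are $O(k^{1-L})$. The three terms of Eq. (15) contribute as follows.

- The first gives $\sum_mZ_{k+mN}H_T(\nu+i\gamma_{k+mN})$. For $n\ne0$ we have $H_T(\nu+i\gamma_n)=H(i\gamma_n)[1+O(N^{-L})]$. By Eq. (7), the contribution is $\sum_mr_{k+mN}+O(N^{-L}k^{1-L}w_k)$.
- In the second, only $n\equiv k\pmod N$ contributes. By Eq. (7), the result is $O(N^{-1/2}k^{1-L}w_k)$.
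- The third gives $O(N^{-2}k^{1-L}w_N)$.

In particular $J_k=O(k^{1-L}w_k)$, and Eqs. (13) and (14) yield Eq. (11). ∎

The remaining exponents are controlled by the mean field. Equation (12) shows that $\chi_N\to\chi_\infty$ uniformly on bounded subsets of the half-plane. Hurwitz's theorem then gives the following statement.

**(LW)** *Let $Z$ be mean-field stable and fix $k_1\ge k_0$. For large $N$, all exponents other than the $\lambda_k$ with $k\ge k_1$ and their conjugates have real part below a negative constant, which may depend on $Z$ and $k_1$. The same holds if $Z$ varies with $N$, keeps the same $I$ and $\Gamma$, and converges uniformly to a mean-field stable curve.*

As a check, insert formally $r_n=A/\gamma_n^2$ into Eq. (11). This is the decay produced by a discontinuous field and $\alpha$-pulses. The sum equals

$$
\frac{A}{12N^2}\left(\frac6{1-\cos(2\pi k/N)}-1\right),
$$

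which is the spectral shape found in Ref. [5].

When $r_n=-a_n$, the sum in Eq. (11) is $\Sigma_N(0)-\Sigma_N(k)$, where

$$
\Sigma_N(k)=\sum_m a_{k+mN}.
$$

Mean-field stability only asks that the $a_n$ be positive. A finite network must also give every nonzero residue class more weight than the zero class.

## V. Construction of the velocity fields

### A. Smooth fields

For a set $S$ of positive integers, let

$$
\mathcal U=\{n:\ n\in S\ \text{ or }\ 2n\notin S\}.
$$

Let $\rho_S(N)$ count the integers $k\in(0.45N,0.5N)$ such that both $k$ and $N-k$ belong to $\mathcal U$. We call $S$ *admissible* if $\rho_S(N)/\log N\to\infty$ as $N\to\infty$ outside $S$. The condition is void if $S$ has finite complement.

Appendix B shows that the following sets are admissible:

- every set of density zero or one, including the primes and the empty set;
- every set of odd numbers;
- almost every set, when membership is decided by fair coins;
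- every set containing a certain fixed set $S_0$, which has $O(\sqrt N\log N)$ elements below $N$.

**Theorem 1.** *Let $L\ge2$, let $F^0$ be a mean-field stable field at coupling $g$, and let $S$ be admissible. Every $C^\infty$ neighbourhood of $F^0$ contains a field $F$ with the following properties, for the same pulse and coupling.*

*(a) $F$ is mean-field stable.*

*(b) For all large $N\in S$, the splay state is stable.*

*(c) For all large $N\notin S$, it is unstable, with at least $\rho_S(N)/64$ multipliers outside the unit circle.*

For the empty set or the primes, $\rho_S(N)\sim N/20$. A fixed fraction of all directions is then unstable at each large size outside $S$.

The idea is to make $a_n$ unusually small on a set $\mathcal B$. Writing $N$ as a sum of two elements of $\mathcal B$ produces a light residue class, which competes with $a_N$. When $N$ itself lies in $\mathcal B$, we use $a_{2N}$ instead. The following lemma, proved in Appendix B, supplies the set.

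**Lemma 3.** *If $S$ is admissible, there is a set $\mathcal B\subset\mathcal U$, disjoint from $2\mathcal B$, with the following property. For every large $N\notin S$, at least $\rho_S(N)/128$ integers $k\in(0.45N,0.5N)$ satisfy*

$$
k,\ N-k\in\mathcal B,\qquad N+k,\ 2N-k\notin2\mathcal B. \tag{16}
$$

*Proof of Theorem 1.* **Step 1: the decay profile.** Let $Z^0$ be the PRC of $F^0$. Choose a positive, increasing, unbounded function $q$ on $[0,\infty)$ such that $q(x)/(1+x)$ decreases, $q(x)=o(\log x)$, and

$$
|Z_n^0|=O\bigl((1+3n)^{-11-q(3n)}\bigr).
$$

Since $Z^0$ is smooth, a concave function of sufficiently slow growth will do. Put

$$
\omega(x)=(1+x)^{-10}\exp\left(-\int_0^x\frac{q(u)}{1+u}\,du\right),\qquad \Omega(x)=x^{1-L}\omega(x).
$$

Both functions decrease faster than every power. For each fixed $\kappa>1$, as $x\to\infty$,

$$
\frac{\Omega(\kappa x)}{\Omega(x)}\to0,\qquad \frac{\Omega(\kappa x)}{\Omega(x)}\ge x^{-o(1)}. \tag{17}
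$$

We also have $\Omega(\kappa x)\le C\kappa^{-10}\Omega(x)$ for all $\kappa,x\ge1$, so the sums below are bounded by a constant times their leading terms. Finally, $\omega(x)\ge(1+x)^{-10-q(x)}$ gives $r_n^0=O(n^{-1}\Omega(3n))$.

The integral defining $\omega$ is increasing and concave, hence subadditive. The polynomial factor satisfies the convolution bound in Eq. (6). Consequently, every multiple of $\omega(|n|/2)$ satisfies Eq. (6) for some $\Gamma$.

**Step 2: the field.** Set $a_n=\Omega(\tau_n)$, where

$$
\tau_n=\begin{cases}5n/2,& n\in\mathcal B\cup S,\\ n/2,& n=2b\ \text{ with }\ b\in\mathcal B\setminus S,\\ n,&\text{otherwise.}\end{cases} \tag{18}
$$

The first two cases are disjoint. Indeed, if $b\in\mathcal B\setminus S$, then $2b\notin S$ because $b\in\mathcal U$, and $2b\notin\mathcal B$ by Lemma 3.

We have $\Omega(5n/2)\le a_n\le\Omega(n/2)$. Thus $Z=Z[\delta a]$ is smooth, tends to $Z^0$ in $C^\infty$ as $\delta\to0$, and has an envelope proportional to $\omega(|n|/2)$. Since $r_n^0=o(a_n)$, Lemma 1(ii) proves (a) for small $\delta$. Fix such a $\delta$, small enough that $F$ lies in the given neighbourhood.

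By Eq. (17), the error in Eq. (11) is

$$
O\bigl(k^{-1/2}\Omega(k/2)\bigr)=o\bigl(\Omega(5k/2)\bigr).
$$

The contribution of the $r_n^0$ is $O(k^{-1}\Omega(3k))$. Therefore

$$
\operatorname{Re}\lambda_k=\delta\,[\Sigma_N(0)-\Sigma_N(k)]+o\bigl(\Omega(5k/2)\bigr) \tag{19}
$$

as $k\to\infty$, uniformly in $N\ge2k$.

**Step 3: sizes in $S$.** If $N\in S$, then $\tau_N=5N/2$. The second case of Eq. (18) does not apply to $2N$, so $\tau_{2N}\ge2N$. For $m\ge3$ we have $\tau_{mN}\ge mN/2$. Hence

$$
\Sigma_N(0)\le C\,\Omega(3N/2),\qquad \Sigma_N(k)\ge a_k\ge\Omega(5k/2). \tag{20}
$$

For $k\le N/2$, we have $\Omega(5k/2)\ge\Omega(5N/4)$, which dominates $\Omega(3N/2)$ by Eq. (17). Equation (19) gives $\operatorname{Re}\lambda_k<0$ for $k_1\le k\le N/2$, with $k_1$ independent of $N$. Statement (LW) covers the other exponents. This proves (b).

**Step 4: sizes outside $S$.** Let $N\notin S$. If $N\notin\mathcal B$, then $\tau_N\le N$. If $N\in\mathcal B$, then $\tau_{2N}=N$. In both cases the zero class contains two terms of size at least $\Omega(N)$.

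Take $k$ as in Lemma 3, and consider the absolute values of the members of its class.

- The numbers $k$ and $N-k$ belong to $\mathcal B$, so they have $\tau\ge9N/8$.
- The numbers $N+k$ and $2N-k$ lie outside $2\mathcal B$, so they have $\tau\ge1.45N$.
- All the others exceed $2.45N$, so they have $\tau\ge1.225N$.

It follows that

$$
\Sigma_N(0)\ge2\,\Omega(N),\qquad \Sigma_N(k)\le C\,\Omega(9N/8)=o(\Omega(N)). \tag{21}
$$

The error in Eq. (19) is also $o(\Omega(N))$. Each such $k$ therefore gives a conjugate pair of unstable multipliers. This proves (c). ∎

### B. Analytic fields

For a stable splay state, let $\Delta_N=-\max\operatorname{Re}\lambda$. The relaxation time is $1/\Delta_N$ periods.

**Theorem 2.** *Let $L\ge2$.*

*(a) Suppose that $Z$ extends holomorphically to $|\operatorname{Im}y|<\sigma$, and let $0<\sigma'<\sigma$. For large $N$,*

$$
|\operatorname{Re}\lambda_k|\le Ce^{-2\pi\sigma'k}\qquad(k_0\le k\le N/2).
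$$

*In particular, whenever the splay state is stable, $1/\Delta_N\ge c\,e^{\pi\sigma'N}$, with $c>0$ independent of $N$.*

*(b) For every $\sigma>0$ and $0<|g|<1$, there is such a PRC for which the splay state is stable at all large sizes, with $\Delta_N\asymp N^{-L-1}e^{-\pi\sigma N}$.*

*(c) Let $0<|g|<1$ and let $S$ be admissible. There are an analytic, mean-field stable field and integers $M_j\to\infty$ such that, for $N\in\bigcup_j[M_j,jM_j]$, the splay state is stable if $N\in S$ and unstable otherwise. There is also an analytic, mean-field stable field whose stable sizes and unstable sizes both have upper density one.*

*Proof.* (a) A suitable multiple of $(1+|n|)^{-2}e^{-2\pi\sigma'|n|}$ is an envelope. Apply Eqs. (7) and (11), and then take $k=\lfloor N/2\rfloor$.

(b) Take $Z^0\equiv g$ and $a_n=\delta n^{-L-1}e^{-2\pi\sigma n}$, with $\delta$ small. By Lemma 1(i), $Z[a]$ is mean-field stable. It has an envelope proportional to $(1+|n|)^{-2}e^{-2\pi\sigma|n|}$, so the error in Eq. (11) is $O(k^{-1/2}a_k)$. Moreover $\Sigma_N(k)\asymp a_k$ and $\Sigma_N(0)\le Ca_N=o(a_k)$. Thus $-\operatorname{Re}\lambda_k\asymp a_k$ for $k_1\le k\le N/2$, and (LW) completes the proof.

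(c) Again take $Z^0\equiv g$. Consider the compact metrizable product space

$$
\mathcal X=\{a:\ 0\le a_n\le\delta e^{-n}\ \text{ for all } n\ge1\},
$$

with $\delta<1$ small enough for Lemma 1(i). The curves $Z[a]$, $a\in\mathcal X$, are analytic and share an envelope, hence a value of $N_0$. For each $N\ge N_0$ their multipliers depend continuously on $a$.

Let $\mathcal O_j$ consist of those $a$ with $a_1,\dots,a_j>0$ for which the required pattern holds on $[M,jM]$ for some $M\ge\max(j,N_0)$. This set is open. We show that it is dense.

Fix $n_1\ge j$ and positive allowed values of the first $n_1$ coordinates. Let $b$ have these first coordinates and satisfy

$$
b_n=\tfrac12\,\delta\, n^{-L-1}e^{-5jn}\qquad(n>n_1).
$$

Take $\Omega$ and $\tau_n$ from the proof of Theorem 1. We may assume that $n_1$ is so large that $\Omega(\tau_n)\le\delta/2$ for $n>n_1$. Then

$$
a_n^{(M)}=b_n+e^{-2jM}\,\Omega(\tau_n)\,\mathbf 1_{\{n_1<n\le2jM\}}
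$$

defines an element of $\mathcal X$ with the prescribed first coordinates. Its PRC has the envelope

$$
w_n=A\left[(1+|n|)^{-2}e^{-5j|n|}+e^{-2jM}\omega(|n|/2)\right].
$$

Both $A$ and $\Gamma$ can be chosen independently of $M$. For the mixed term in the convolution, bound $(1+|n|)^{-2}e^{-5j|n|}$ by $C\omega(|n|/2)$. The error in Eq. (11) is consequently

$$
o\bigl(b_k+e^{-2jM}\Omega(5k/2)\bigr)\qquad(k\to\infty),
$$

uniformly in $M$ and $N$.

Let $N\in[M,jM]$, with $M$ large. Truncating the sequence $\Omega(\tau_n)$ preserves the upper bounds in Eqs. (20) and (21). It also preserves the lower bounds for $k>n_1$, because they involve only the indices $k$, $N$ and $2N$.

If $N\in S$, the class of $k$ has weight at least $b_k+e^{-2jM}\Omega(5k/2)$. The zero class has weight at most $Cb_N+Ce^{-2jM}\Omega(3N/2)$, which is negligible in comparison. So $\operatorname{Re}\lambda_k<0$ for $k\ge k_1$. Statement (LW) covers the other exponents, because $Z[a^{(M)}]$ converges uniformly to the mean-field stable curve $Z[b]$.

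If $N\notin S$, choose $k$ as in Lemma 3. The sequence $b$ contributes $O(e^{-2.25jM})$ to its class. This is $o(e^{-2jM}\Omega(N))$, since $\Omega(N)=e^{-o(M)}$. Equation (21) then gives $\operatorname{Re}\lambda_k>0$.

Thus $a^{(M)}\in\mathcal O_j$ for large $M$, which proves density. By Baire's theorem the $\mathcal O_j$ have a common element. All its coordinates are positive, so Lemma 1(i) gives mean-field stability. For the last assertion, intersect the two families obtained from $S=\emptyset$ and $S=\mathbb N$. ∎

## VI. Summary and open problems

For smooth periodic fields and continuous pulses, the link between regularity and spectral decay described in Ref. [1] extends to the shortest wavelengths. For analytic fields it gives an exponentially long relaxation time, with optimal exponent $\pi\sigma$.

The link does not extend to the sign of the exponents. Every $C^\infty$ neighbourhood of a mean-field stable field contains mean-field stable fields for which all large networks are stable, others for which none is, and others for which only those of prime size are. The sign criterion known for discontinuous fields [5] therefore has no counterpart that is robust under small smooth perturbations.

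The examples are specially designed, and their unstable exponents are smaller than every power of $1/N$. They concern asymptotic stability, and would be hard to detect in a simulation of moderate length.

Three questions remain open.

1. We do not know whether admissibility can be dropped from Theorem 1. The even numbers are not admissible, so they are covered only after the addition of $S_0$.
2. For analytic fields, we prescribe the pattern on long windows only. It is open which sets can be realized at all large sizes.
3. Our estimates use $L\ge2$, and do not cover exponential or $\delta$-pulses.

## Appendix A: Fourier components of the effective phase response curve

We prove Eqs. (14) and (15). The method is to treat the slow phase and the fast oscillation of $E$ as independent angles.

**Function space.** For functions on the two-torus, put

$$
f(\theta,\psi)=\sum_{n,m}f_{n,m}e^{-i\gamma_n\theta+i\gamma_m\psi},\qquad \|f\|=\Gamma\sup_n\frac1{w_n}\sum_m|f_{n,m}| .
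$$

By Eq. (6), the functions of finite norm form a Banach algebra. They satisfy $|f|+|\partial_\theta f|\le C\|f\|$, and $\partial_\theta f$ is continuous. Since $w_0\ge|Z_0|$, we have $\|1\|\le C$. Write $\varepsilon(s)=\hat\varepsilon(Ns)$ and regard $\hat\varepsilon$ as a function of $\psi$. Then $\|\hat\varepsilon\|\le CN^{-L}$.

Let $P$ be the Fourier sum of $Z$ over $|n|\le N^{3/2}$. From Eq. (6),

$$
\|Z-P\|_{C^1}\le CN^{10}w_N\sum_{n>N^{3/2}}n^{-9}\le CN^{-2}w_N. \tag{A1}
$$

Also $\|P^{(j)}\|\le\Gamma(2\pi N^{3/2})^j$. For $U$ and $\tilde U$ of norm at most $N^{-3/2}$, the Taylor series of $P$ therefore gives

$$
\|P(\theta+U)\|\le C,\qquad \|P'(\theta+U)\|\le CN^{3/2},\qquad \|P(\theta+U)-P(\theta+\tilde U)\|\le CN^{3/2}\|U-\tilde U\|. \tag{A2}
$$

**Nonresonant terms.** The operator $\partial_\theta+N\partial_\psi$ multiplies the $(n,m)$ coefficient by $2\pi i(mN-n)$. Let $\mathcal G$ divide by this number when $n\ne mN$, and annihilate the resonant terms $n=mN$. Its norm is at most $1/2\pi$.

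Since $L\ge2$, Eq. (A2) shows that

$$
U\mapsto\mathcal G\,[\hat\varepsilon P(\theta+U)]
$$

is a contraction of the real-valued functions with $\|U\|\le N^{-3/2}$, for large $N$. Its fixed point satisfies $\|U\|\le CN^{-L}$. Set

$$
Q=\hat\varepsilon P(\theta+U),\qquad R(\theta)=\sum_mQ_{mN,m}e^{-i\gamma_{mN}\theta},\qquad Y(\theta,s)=\theta+s+U(\theta+s,Ns).
$$

Then

$$
\partial_sY=1+\varepsilon(s)P(Y)-R(\theta),\qquad Y(\theta,s+1)=Y(\theta,s)+1. \tag{A3}
$$

By continuity there is $\theta_0=O(N^{-L})$ with $Y(\theta_0,0)=0$. From now on $Y$ is evaluated at $\theta_0$.

**Comparison with the splay state.** The difference $d=y-Y$ vanishes at $s=0$ and at $s=1$. By Eqs. (8) and (A3), $d'$ is a constant plus $\varepsilon[Z(y)-P(Y)]$. The boundary conditions force the constant to be minus the mean of the second term. Hence

$$
\|d\|_\infty\le CN^{-L}\bigl(\|d\|_\infty+\|Z-P\|_\infty\bigr),
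$$

and so $\|d\|_\infty\le CN^{-L-2}w_N$. Define

$$
\tilde p=\varepsilon P'(Y),\qquad \tilde\nu=\int_0^1\tilde p\,ds,\qquad \tilde Z=P(Y)\,e^{-\int_0^s(\tilde p-\tilde\nu)} .
$$

Equation (A1) and the bound on $Z''$ give

$$
\nu-\tilde\nu=O(N^{-L-2}w_N),\qquad \|Z^*-\tilde Z\|_\infty=O(N^{-2}w_N). \tag{A4}
$$

**Evaporation exponent.** The function $K=\partial_\theta Y=1+O(N^{-L})$ has period 1 in $s$. Differentiating the integrated form of Eq. (A3) gives $K'=\tilde pK-R'(\theta_0)$. Divide by $K$ and integrate over a period:

$$
\tilde\nu=R'(\theta_0)\int_0^1\frac{ds}K=R'(\theta_0)\,[1+O(N^{-L})]. \tag{A5}
$$

By Eq. (A2), $\|Q-\hat\varepsilon P\|\le CN^{-L-1/2}$. Thus, for $m\ne0$,

$$
Q_{mN,m}=\hat h(i\gamma_{mN}/T)\,P_{mN}+O(N^{-L-1/2}w_{mN}).
$$

We insert this into

$$
R'(\theta_0)=-\sum_{m\neq0} i\gamma_{mN}\,Q_{mN,m}\,e^{-i\gamma_{mN}\theta_0}.
$$

The exponential is $1+O(|m|/N)$. Replacing $T$ by 1 causes a relative error $O(N^{-L})$ in each term. Finally, $P_{mN}=Z_{mN}$ for $|m|\le N^{1/2}$. Summing with the second bound in Eq. (7), we obtain

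$$
R'(\theta_0)=-\sum_mr_{mN}+O(N^{1/2-L}w_N).
$$

Together with Eqs. (A4) and (A5), this proves Eq. (14).

**Effective response.** Let $V=\mathcal G[\hat\varepsilon P'(\theta+U)]$. By Eq. (A2), $\|V\|\le CN^{-1/2}$. Along the line $(\theta_0+s,Ns)$, the resonant terms of $\hat\varepsilon P'(\theta+U)$ are constant and the others have zero mean. The resonant terms therefore sum to $\tilde\nu$, and

$$
\int_0^s(\tilde p-\tilde\nu)=V(\theta_0+s,Ns)-V(\theta_0,0).
$$

It follows that $\tilde Z(s)=\Phi(\theta_0+s,Ns)$, where

$$
\Phi=P(\theta+U)\,e^{V(\theta_0,0)-V},\qquad \|\Phi-P\|\le CN^{-1/2}.
$$

Translation in $\theta$ is an isometry, and $\|P(\cdot+\theta_0)-P\|\le CN^{3/2-L}$. Hence $W=\Phi(\cdot+\theta_0,\cdot)-P$ has norm at most $CN^{-1/2}$, and $\tilde Z(s)=P(s)+W(s,Ns)$. Equations (A1) and (A4) now give Eq. (15). ∎

## Appendix B: Admissible sets

We use Chernoff's bound in the following form. A sum of independent indicators with mean $\bar m$ falls below $\bar m/2$ with probability at most $e^{-\bar m/8}$.

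**Proof of Lemma 3.** Put each positive integer into a set $\mathcal R$ independently, with probability $1/2$. Let

$$
\mathcal B=\{n\in\mathcal R\cap\mathcal U:\ n/2\notin\mathcal R\}.
$$

Then $\mathcal B\cap2\mathcal B=\emptyset$.

Consider one of the $\rho_S(N)$ candidates $k$. Condition (16) holds if $k$ and $N-k$ belong to $\mathcal R$, while none of

$$
\frac k2,\qquad \frac{N-k}2,\qquad \frac{N+k}2,\qquad \frac{2N-k}2
$$

does. This event has probability at least $1/64$. As $k$ ranges over $(0.45N,0.5N)$, the six numbers involved range injectively over six disjoint intervals. The events for different $k$ are therefore independent.

The probability of fewer than $\rho_S(N)/128$ successes is at most $e^{-\rho_S(N)/512}$. By admissibility, this is summable over $N\notin S$. The Borel–Cantelli lemma gives the required set. ∎

**The examples.** The complement of $\mathcal U$ is $\{n\notin S:\ 2n\in S\}$. It is empty if $S$ consists of odd numbers, and it has density zero if $S$ has density zero or one. In all these cases $\rho_S(N)\sim N/20$.

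For the other two examples we use $S\subset\mathcal U$. If $S$ is chosen by fair coins, each candidate $k$ has $k,N-k\in S$ with probability $1/4$, independently of the other candidates. Chernoff's bound and the Borel–Cantelli lemma show that, almost surely, $\rho_S(N)\ge cN$ for all large $N$.

Finally, put each $n$ into $S_0$ independently with probability $(\log n)/\sqrt n$. The expected number of $k\in(0.45N,0.5N)$ with $k,N-k\in S_0$ is of order $\log^2N$. By the same argument, almost surely the actual number is at least $c\log^2N$ for all large $N$. By the strong law of large numbers, $S_0$ almost surely has $O(\sqrt N\log N)$ elements below $N$. Fix one outcome with both properties. Every set containing it is admissible. ∎
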